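# Small ball maximizers for Gaussian priors in Banach spaces: a short proof by recentring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ have density proportional to $e^{-\Phi}$ with respect to a centred Radon Gaussian measure on a Banach space, with $\Phi$ Lipschitz on bounded sets. We give a short proof that centres of most probable $\delta$-balls have a subsequence converging strongly to a point of the Cameron–Martin space, provided that they do not escape to infinity as $\delta\to0$. They cannot escape if $\Phi$ is bounded below, or more generally if $\Phi\ge -K-\eta\|\cdot\|^2$ with $\eta$ below an explicit threshold. An example shows that this threshold is sharp and that the statement, which has appeared without any proviso, is false in that form. The proof translates each ball by its barycentre and applies Jensen's inequality to the Cameron–Martin formula.

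## 1 Introduction

Dashti, Law, Stuart and Voss [4] defined MAP estimators on a Banach space $X$ through the masses of small balls. Consider a centred Gaussian prior $\mu_0$ with Cameron–Martin space $(E,|\cdot|_E)$, and the posterior

$$\frac{d\mu}{d\mu_0}=Z^{-1}e^{-\Phi},\qquad Z=\int_X e^{-\Phi}\,d\mu_0<\infty .$$

The central step in their theory is the following compactness statement.

> **(C)** If $z^\delta$ maximizes $z\mapsto\mu(B_\delta(z))$ for each $\delta>0$, then there are $\delta_n\to0$ and $\bar z\in E$ such that $z^{\delta_n}\to\bar z$ strongly in $X$.

The argument in [4] depends on Hilbert space geometry. Wacker [11, Theorem 1] states (C) on Banach spaces for every $\Phi$ that is Lipschitz on bounded sets.

This note gives a short proof of that theorem, with one unavoidable correction: as printed it is false, because $z^\delta$ can escape to infinity (Section 1.3). We show that this is the only obstruction. For a centred Radon Gaussian prior, and with no assumption on $\Phi$ beyond that of [11], statement (C) holds if and only if $\liminf_{\delta\to0}\|z^\delta\|_X<\infty$. The same computation rules out escape whenever

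$$\Phi(u)\ge -K-\eta\|u\|_X^2\quad\text{for all }u\in X,\qquad\text{for some }K\in\mathbb R,\ \eta\ge0\text{ with }2\eta\kappa^2<1. \tag{1}$$

Here $\kappa=\sup\{\|h\|_X:|h|_E\le1\}$. The lower bounds on $\Phi$ assumed in [4, 6, 7, 9] all imply (1).

### 1.1 Earlier proofs

The proofs in [4, 6, 7, 11] estimate ratios of Gaussian ball masses in three separate situations: unbounded centres, weak limits outside $E$, and weak convergence that is not strong. Hilbert spaces are treated in [6, 7], and diagonal priors on $\ell^p$ in [6].

The closest work, and the simplest earlier proof known to us, is that of Lambley [9]. It covers separable Banach spaces, nondegenerate priors, and continuous potentials that have a lower bound $K(\eta)-\eta\|u\|_X^2$ for every $\eta>0$. It rests on the following estimate for closed balls:

$$\mu_0(B_\delta(z))\le\exp\Big(-\tfrac12\min_{h\in E\cap B_\delta(z)}|h|_E^2\Big)\,\mu_0(B_\delta(0)). \tag{2}$$

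This is [9, Proposition 3.1], following [5, Proposition 11.19]; see [8] for earlier bounds of this type. Its proof in [9] has four steps:

1. Find the point of least $E$-norm in the ball and derive its variational inequality.
2. Extend this inequality from $E$ to almost every point of the ball, using an almost surely convergent series expansion of the Gaussian measure.
3. Shift the ball by the Cameron–Martin formula.
4. Apply Anderson's inequality.

The compact embedding of $E$ in $X$ then yields a convergent subsequence. We take this way of concluding from [9, Corollary 3.3].

### 1.2 Shifting by the barycentre

Of these four steps we keep only the third. We shift the ball by its *barycentre* under $\mu_0$, which always lies in $E$. Jensen's inequality requires only the mean over the ball of the Cameron–Martin exponent, and for this shift the mean is known exactly. No pointwise bound is needed, so steps 1 and 2 disappear.

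The shifted ball is itself a competitor in the problem that defines $z^\delta$. We therefore never compare with $B_\delta(0)$, and step 4 disappears as well.

Combining Jensen's inequality with the Cameron–Martin formula is classical for symmetric sets, where it is usually credited to Borell [2]. For convex bodies in $\mathbb R^n$, the inequality of Lemma 2 below is contained in the recentring argument of Dadush, Garg, Lovett and Nikolov [3, proof of Lemma 36], which concerns vector balancing. Our contribution is the observation that this inequality, read in a Banach space, proves the compactness theorem directly.

### 1.3 Local Lipschitz continuity is not enough

**Example 1.** Let $X=\mathbb R$ and $\mu_0=N(0,1)$, so that $\kappa=1$, and let

$$\Phi(u)=u^4\sin^2u+\frac1{1+u^2}-\frac{u^2}{2}.$$

This function is smooth, hence Lipschitz on bounded sets. The Lebesgue density of $e^{-\Phi}\mu_0$ is a multiple of

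$$q(u)=\exp\Big(-u^4\sin^2u-\frac1{1+u^2}\Big).$$

Write $u=k\pi+t$ with an integer $k\neq0$ and $|t|\le\pi/2$. Then $|u|\ge|k|\pi/2$ and $|\sin u|\ge2|t|/\pi$, so $q(u)\le e^{-k^4t^2}$. The $k$-th interval thus contributes at most $\sqrt\pi/k^2$ to $\int q$, and $Z<\infty$. Moreover $0<q<1$ everywhere, and $q(k\pi)\to1$ as $k\to\infty$.

The function $F_\delta(z)=\frac1{2\delta}\int_{z-\delta}^{z+\delta}q$ is proportional to $\mu(B_\delta(z))$. It is continuous, positive and vanishes at infinity, so maximizers $z^\delta$ exist. For any choice of them and any $k$,

$$\liminf_{\delta\to0}F_\delta(z^\delta)\ge\lim_{\delta\to0}F_\delta(k\pi)=q(k\pi),$$

and therefore $F_\delta(z^\delta)\to1$. But for $|z|\le T$ and $\delta\le1$ we have $F_\delta(z)\le\max_{|u|\le T+1}q(u)<1$. Hence $|z^\delta|\to\infty$, and (C) fails.

Since $\Phi(u)\ge-u^2/2$, the example also shows that $2\eta\kappa^2=1$ cannot be allowed in (1). For an infinite-dimensional example, take the product with any centred Gaussian measure on a separable Banach space, use the maximum norm, and let $\Phi$ depend only on the first coordinate. The ball masses then factorize.

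## 2 Small balls and their barycentres

Throughout, $X$ is a real Banach space and $\mu_0$ is a centred Radon Gaussian measure on $X$, possibly degenerate. The Radon property is automatic if $X$ is separable. In general it implies that $\mu_0$ is carried by a closed separable subspace. Balls may be taken all open or all closed.

The proof uses two statements about the prior:

1. Closed balls of $E$ are compact in $X$.
2. Translating a set by minus its barycentre $m$ multiplies its mass by at least $e^{|m|_E^2/2}$.

We prove both, and then deduce the theorem.

### 2.1 The Cameron–Martin space and its embedding

We use the standard description of $E$ from [1, Sections 2.4 and 3.2]. By Fernique's theorem [1, Theorem 2.8.5], $\int\|u\|_X^2\,d\mu_0(u)<\infty$. The Bochner integral

$$Rg=\int_X u\,g(u)\,d\mu_0(u)$$

therefore defines a bounded operator $R:L^2(\mu_0)\to X$. It satisfies $f(Rg)=\langle f,g\rangle_{L^2}$ for all $f\in X^*$.

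Let $X^*_{\mu_0}$ be the closure of $X^*$ in $L^2(\mu_0)$. Then $E=R(X^*_{\mu_0})$, with $|Rg|_E=\|g\|_{L^2}$ for $g\in X^*_{\mu_0}$. The Cameron–Martin formula [1, Corollary 2.4.3] states that, for $g\in X^*_{\mu_0}$, $h=Rg$ and every Borel set $A$,

$$\mu_0(A-h)=\int_A\exp\Big(g(u)-\tfrac12|h|_E^2\Big)\,d\mu_0(u). \tag{3}$$

The first lemma is a textbook fact [1, Corollary 3.2.4]. We include its proof for completeness.

**Lemma 1** (Compact embedding). *Closed balls of $E$ are compact in $X$. In particular, $\kappa<\infty$.*

*Proof.* Given $\varepsilon>0$, choose a simple function $s:X\to X$ with $\int\|u-s(u)\|_X^2\,d\mu_0(u)\le\varepsilon^2$. By the Cauchy–Schwarz inequality, $R$ is within $\varepsilon$ in operator norm of the finite-rank operator $g\mapsto\int sg\,d\mu_0$. Hence $R$ is compact. A closed ball of the Hilbert space $X^*_{\mu_0}$ is weakly compact, so its image under $R$ is closed as well as relatively compact. $\square$

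### 2.2 A recentring inequality

**Lemma 2** (Recentring; compare [3] for $X=\mathbb R^n$). *Let $A\subset X$ be a Borel set with $\mu_0(A)>0$, and let $m=\mu_0(A)^{-1}\int_Au\,d\mu_0(u)$ be its barycentre. Then $m\in E$ and*

$$\mu_0(A-m)\ge e^{\frac12|m|_E^2}\,\mu_0(A).$$

*Proof.* Put $\rho=\mathbf 1_A/\mu_0(A)$, so that $m=R\rho$. Let $g$ be the orthogonal projection of $\rho$ onto $X^*_{\mu_0}$. For every $f\in X^*$ we have $f(m-Rg)=\langle f,\rho-g\rangle_{L^2}=0$. Thus $m=Rg\in E$, and

$$\int g\rho\,d\mu_0=\|g\|_{L^2}^2=|m|_E^2 .$$

By (3) and Jensen's inequality for the probability measure $\rho\,d\mu_0$,

$$\frac{\mu_0(A-m)}{\mu_0(A)}=\int e^{\,g-\frac12|m|_E^2}\,\rho\,d\mu_0\ \ge\ e^{\,|m|_E^2-\frac12|m|_E^2}.\qquad\square$$

### 2.3 Convergence of small ball maximizers

Let $M_\delta=\sup_{z\in X}\mu(B_\delta(z))$. This number is positive, because countably many $\delta$-balls cover a set of full measure. For general measures the supremum need not be attained [10]. As in [6], we therefore allow approximate maximizers, which always exist. Exact maximizers are the case $c=1$ below.

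**Theorem 1** (Corrected and extended form of Theorem 1 in [11]). *Let $\mu_0$ be a centred Radon Gaussian measure on a Banach space $X$. Let $\Phi:X\to\mathbb R$ be Borel, bounded above near $0$, and bounded below on bounded sets. Assume $Z<\infty$, and let $d\mu=Z^{-1}e^{-\Phi}d\mu_0$. Let $\delta_n\to0$, $c\in(0,1]$ and $z_n\in X$ satisfy*

$$\mu(B_{\delta_n}(z_n))\ge c\,M_{\delta_n}\quad\text{for all }n.$$

*Suppose that either*

*(a) the sequence $(z_n)$ is bounded in $X$, or*

*(b) $\Phi$ satisfies (1).*

*Then a subsequence of $(z_n)$ converges strongly in $X$ to some $\bar z\in E$.*

*In particular, let $\Phi$ be Lipschitz on bounded sets with $Z<\infty$, and let $z^\delta$ be exact maximizers. Then (C) holds if and only if $\liminf_{\delta\to0}\|z^\delta\|_X<\infty$, and it always holds under (1).*

*Proof.* Choose $r>0$ and $S\in\mathbb R$ with $\Phi\le S$ on $B_r(0)$. After discarding finitely many terms, $2\delta_n<r$.

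The ball $A_n=B_{\delta_n}(z_n)$ has positive mass under $\mu$, hence under $\mu_0$. Let $m_n\in E$ be its barycentre under $\mu_0$. Since $m_n-z_n$ is an average of vectors of norm at most $\delta_n$, we have $\|m_n-z_n\|_X\le\delta_n$. So $A_n-m_n$ is a ball of radius $\delta_n$ contained in $B_r(0)$. The choice of $z_n$ and Lemma 2 give

$$e^{-\inf_{A_n}\Phi}\mu_0(A_n)\ \ge\ Z\mu(A_n)\ \ge\ cZ\mu(A_n-m_n)\ \ge\ c\,e^{-S}\mu_0(A_n-m_n)\ \ge\ c\,e^{-S+\frac12|m_n|_E^2}\mu_0(A_n).$$

Cancelling $\mu_0(A_n)$ and taking logarithms, we obtain

$$\tfrac12|m_n|_E^2\le S-\log c-\inf_{A_n}\Phi. \tag{4}$$

In case (a), the right-hand side of (4) is bounded above. In case (b), every $u\in A_n$ satisfies $\|u\|_X\le\kappa|m_n|_E+r$, so the right-hand side is at most

$$S-\log c+K+\eta\,(\kappa|m_n|_E+r)^2,\qquad\text{where }\eta\kappa^2<\tfrac12.$$

In both cases $(m_n)$ is bounded in $E$. By Lemma 1, a subsequence converges in $X$ to some $\bar z\in E$. Since $\|m_n-z_n\|_X\to0$, the corresponding subsequence of $(z_n)$ has the same limit.

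For the last assertion, a function that is Lipschitz on bounded sets is bounded on them. Apply (a) along a bounded subsequence of $(z^\delta)$, or apply (b). The converse holds because convergent sequences are bounded. $\square$

### 2.4 Identification of the limit

The proof of the main theorem is complete. The remaining part of [4, Theorem 3.5], which [11] does not reprove, also follows quickly from Lemma 2. For this we use Anderson's inequality [1, Theorem 2.8.10]: $\mu_0(B_\delta(z))\le\mu_0(B_\delta(0))$ for all $z\in X$ and $\delta>0$. Together with Lemma 2, it shows that a ball of positive mass with barycentre $m$ satisfies

$$\mu_0(B_\delta(z))\le e^{-\frac12|m|_E^2}\,\mu_0(B_\delta(0)). \tag{5}$$

A closed ball contains its barycentre, so (5) also implies (2).

A point $z$ is a *MAP estimator* if $\mu(B_\delta(z))/M_\delta\to1$ as $\delta\to0$. The Onsager–Machlup functional is $I(h)=\Phi(h)+\frac12|h|_E^2$ for $h\in E$.

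**Corollary 1** (Compare Theorem 1.1 in [9]). *In the setting of Theorem 1, let $\Phi$ be continuous and satisfy (1).*

*(i) If $\delta_n\to0$, $\mu(B_{\delta_n}(z_n))/M_{\delta_n}\to1$ and $z_n\to\bar z$ in $X$, then $\bar z\in E$ and $\bar z$ minimizes $I$.*

*(ii) MAP estimators exist, and they are exactly the minimizers of $I$.*

*Proof.* Put $p_\delta=\mu_0(B_\delta(0))/Z$, which is positive by Anderson's inequality and $M_\delta>0$. Every $g\in X^*_{\mu_0}$ has integral zero over $B_\delta(0)$: this holds on $X^*$ by symmetry, and it passes to $L^2$-limits. For $v\in E$, formula (3) with $h=-v$ and Jensen's inequality therefore give $\mu_0(B_\delta(v))\ge e^{-|v|_E^2/2}\mu_0(B_\delta(0))$. By continuity of $\Phi$,

$$\liminf_{\delta\to0}\frac{\mu(B_\delta(v))}{p_\delta}\ge e^{-I(v)}\qquad\text{for all }v\in E. \tag{6}$$

(i) For large $n$, the proof of Theorem 1 applies with $c=\frac12$. The barycentres $m_n$ are thus bounded in $E$ and converge to $\bar z$ in $X$. By Lemma 1, $\bar z\in E$ and $|\bar z|_E\le\liminf_n|m_n|_E$. From (5) and the continuity of $\Phi$ at $\bar z$,

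$$\limsup_{n\to\infty}\frac{M_{\delta_n}}{p_{\delta_n}}=\limsup_{n\to\infty}\frac{\mu(B_{\delta_n}(z_n))}{p_{\delta_n}}\le e^{-I(\bar z)}. \tag{7}$$

Since $M_\delta\ge\mu(B_\delta(v))$, comparing (6) with (7) gives $I(\bar z)\le I(v)$ for all $v\in E$.

(ii) By Theorem 1, every null sequence of radii has a subsequence along which there are centres as in (i). Hence $I$ has a minimizer, and (7) gives $\limsup_{\delta\to0}M_\delta/p_\delta\le e^{-\min I}$. By (6), every minimizer of $I$ is then a MAP estimator. Conversely, if $z$ is a MAP estimator, apply (i) to the constant sequence $z_n=z$. $\square$
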